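# A THRESHOLD FOR THE PENALTY EXPONENT IN THE METHOD OF MULTIPLIERS: AVOIDANCE OF AND ATTRACTION TO CRITICAL MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the exact method of multipliers for equality-constrained optimization with $C^4$ data. Subproblem solutions satisfy second-order necessary conditions, and the inverse penalty parameter is proportional to the $\theta$-th power of the residual. Known local results near noncritical Lagrange multipliers give superlinear convergence for every $\theta\in(0,1]$. We ask whether $\theta$ affects which multiplier the method selects, and find a threshold at $\theta=1/2$.

Suppose that some multiplier at the solution satisfies the second-order sufficient condition, and that the rank of the constraint Jacobian is at least half the number of constraints. If $\theta<1/2$, then for almost every objective function, every primal-dual trajectory converging to this solution has a noncritical dual limit and converges superlinearly. In contrast, we identify a class of constraints with a two-dimensional Jacobian null space, defined by an open condition on second derivatives, for which every $\theta>1/2$ leads from an open cone of dual starting points to a critical multiplier, at a dual rate that is only linear. This holds for every objective admitting a multiplier, provided the penalty is large enough and the primal iterates stay near the solution. It also holds for $\theta=1/2$ with a small proportionality constant. Thus, on one and the same problem, increasing the penalty faster can destroy superlinear convergence.

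**Key words:** augmented Lagrangian, method of multipliers, penalty parameter, critical Lagrange multiplier, dual attraction, superlinear convergence.

**AMS subject classifications.** 65K05, 90C30.

# 1 Introduction

This paper studies how the penalty update affects the method of multipliers [5, 13, 1] when Lagrange multipliers are not unique. For $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$, consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0. \tag{1.1}$$

Its Lagrangian and augmented Lagrangian are

$$L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle,\qquad L_\sigma(x,\lambda)=L(x,\lambda)+\frac1{2\sigma}\|h(x)\|^2,$$

where $\sigma>0$ is the inverse penalty parameter. Given $\lambda^k$ and $\sigma_k$, the method finds a point $x^{k+1}$ such that

$$\frac{\partial L_{\sigma_k}}{\partial x}(x^{k+1},\lambda^k)=0,\qquad \frac{\partial^2 L_{\sigma_k}}{\partial x^2}(x^{k+1},\lambda^k)\succeq0, \tag{1.2}$$

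for instance any local minimizer of $L_{\sigma_k}(\cdot,\lambda^k)$. It then sets

$$\lambda^{k+1}=\lambda^k+\frac1{\sigma_k}h(x^{k+1}). \tag{1.3}$$

The residual of the Lagrange system at $(x^{k+1},\lambda^{k+1})$ equals $\|h(x^{k+1})\|$, and the method stops if it vanishes. We use the penalty rule

$$\sigma_0=\bar\sigma,\qquad \sigma_{k+1}=\min\{\bar\sigma,\ \beta\|h(x^{k+1})\|^\theta\}, \tag{1.4}$$

with $\bar\sigma>0$, $\beta>0$ and $\theta\in(0,1]$. Apart from the factor $\beta$ and the cap $\bar\sigma$, this is the rule of Izmailov, Kurennoy and Solodov [8].

An infinite sequence generated by (1.2)–(1.4) is called a *trajectory*. A trajectory with $x^k\to\bar x$ is called *minimizing* if, for all large $k$, the point $x^{k+1}$ minimizes $L_{\sigma_k}(\cdot,\lambda^k)$ over a fixed neighbourhood of $\bar x$.

In the absence of constraint qualifications, the local theory assumes a dual starting point close to a good multiplier. Fernández and Solodov [3] require this multiplier to satisfy the second-order sufficient optimality condition (SOSC); see [4, 15] for developments beyond nonlinear programming. In [8], SOSC is relaxed to noncriticality, and suitably localized stationary points of the subproblems are shown to converge superlinearly for every $\theta\in(0,1]$. The contraction factor in that analysis is of order $\sigma_k$, so larger exponents appear preferable.

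These results do not say which multiplier is reached from a remote starting point. Newton-type methods are known to be attracted to critical multipliers [10, 9]. For the method of multipliers, the closest works are [7, 11], which examine scenarios of dual behaviour and the influence of critical multipliers on the rate. To our knowledge, the following question has not been raised.

*Does the exponent $\theta$ decide whether the method converges to a critical multiplier?*

It can, and the smaller exponents are the safe ones. Assume that the data are $C^4$ near a solution $\bar x$ and that at least one multiplier satisfies SOSC. Set $p=\operatorname{rank}h'(\bar x)$. We prove the following.

1. Let $\theta<1/2$ and $l\le2p$. For almost every objective, every trajectory converging to a point $(\bar x,\lambda^*)$ does so Q-superlinearly, and $\lambda^*$ is noncritical. For minimizing trajectories, superlinear dual convergence holds for almost every objective under the weaker restriction $l\le3p+6$ (Corollary 3.1).

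2. Let $\theta>1/2$, or let $\theta=1/2$ with $\beta$ small. Suppose that $\ker h'(\bar x)$ is two-dimensional and that a certain three-dimensional cone determined by $h$ is acute. From an open cone of dual starting points, and for small $\bar\sigma$, all trajectories with primal iterates near $\bar x$ converge to a critical multiplier, at a dual rate that is only linear (Theorem 3.2).

3. The constraints in item 2 have corank $l-p\ge3$. If $l-p\le2$, minimizing trajectories converging to $(\bar x,\lambda^*)$ do so R-superlinearly for every $\theta\ne1/2$, whether or not $\lambda^*$ is critical (Theorem 4.1).

Example 3.1 gives constraints to which items 1 and 2 apply simultaneously.

The threshold has an informal explanation. If the dual error $e_k$ decreases geometrically, then (1.3) and (1.4) make $\sigma_k$ behave like $e_k^{\theta/(1-\theta)}$ for $\theta<1$. A typical critical multiplier turns out to be approachable only when $\sigma_k=O(e_k)$. This requires $\theta\ge1/2$.

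Section 2 introduces flat multipliers and proves a basic convergence result. Section 3 contains the main results. Section 4 treats low corank and gives examples delimiting the assumptions, and Section 5 lists open questions. The Appendix contains a dimension count.

All vector norms are Euclidean. The letters $c$ and $C$ denote positive constants that may change from line to line. A sequence converges R-superlinearly if the $k$-th root of its $k$-th error tends to zero.

# 2 Preliminaries

## 2.1 Critical and flat multipliers

Let $h(\bar x)=0$. Denote by $\mathcal M(\bar x)$ the set of $\lambda$ with $\frac{\partial L}{\partial x}(\bar x,\lambda)=0$, and set $H(\lambda)=\frac{\partial^2L}{\partial x^2}(\bar x,\lambda)$. Our standing assumption is the following.

**(A)** *The functions $f$ and $h$ are $C^4$ near $\bar x$, and some $\hat\lambda\in\mathcal M(\bar x)$ satisfies SOSC:*

$$\langle H(\hat\lambda)\xi,\xi\rangle>0\quad\forall\,\xi\in\ker h'(\bar x)\setminus\{0\}. \tag{2.1}$$

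The iterates are not assumed to be close to $\hat\lambda$. For $\lambda\in\mathcal M(\bar x)$, let

$$N(\lambda)=\{\xi\in\ker h'(\bar x)\mid H(\lambda)\xi\in\operatorname{im}(h'(\bar x))^{\rm T}\}.$$

The multiplier $\lambda$ is *critical* if $N(\lambda)\neq\{0\}$ [6, 10]. We call it *weakly flat* if

$$H(\lambda)\xi=0\quad\forall\,\xi\in N(\lambda), \tag{2.2}$$

and *flat* if, in addition,

$$\frac{\partial^3L}{\partial x^3}(\bar x,\lambda)[\xi,\xi,\xi]=0\quad\forall\,\xi\in N(\lambda). \tag{2.3}$$

Noncritical multipliers are trivially flat. For critical ones, (2.2) and (2.3) are further degeneracy conditions, which are counted in Lemma A.1.

With $\Pi$ denoting the orthogonal projector onto $(\operatorname{im}h'(\bar x))^\perp$, define

$$Q(\xi)=\tfrac12\Pi h''(\bar x)[\xi,\xi]. \tag{2.4}$$

## 2.2 Normal coordinates and convergence

After an orthogonal transformation of $\mathbb R^l$, we have $\operatorname{im}h'(\bar x)=\mathbb R^p\times\{0\}$. Taking $h_1,\dots,h_p$ as the first $p$ local coordinates in $\mathbb R^n$, we obtain

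$$\bar x=0,\qquad h(x)=(Bx,q(x)),\qquad B=(I_p\ \ 0),\qquad q(0)=0,\quad q'(0)=0. \tag{2.5}$$

We write $\lambda=(\mu,\nu)$ accordingly and identify $Q(\xi)$ with $\frac12q''(0)[\xi,\xi]$. By *centering at* $\bar\lambda\in\mathcal M(\bar x)$ we mean replacing $f$ by $L(\cdot,\bar\lambda)-f(\bar x)$ and $\lambda$ by $\lambda-\bar\lambda$. After centering, $f(0)=0$, $f'(0)=0$ and $\mathcal M(0)=\{(\mu,\nu)\mid\mu=0\}$.

These operations preserve the iteration, linear and superlinear rates, and the notions of Section 2.1. Indeed, the Hessian at a stationary point transforms by congruence, and the cubic Taylor term at such a point is invariantly defined on the null space of the Hessian.

Writing $\lambda^+=(\mu^+,\nu^+)=\lambda+h(x)/\sigma$, conditions (1.2) for $L_\sigma(\cdot,\lambda)$ at $x$ become

$$f'(x)+B^{\rm T}\mu^++(q'(x))^{\rm T}\nu^+=0, \tag{2.6}$$

$$f''(x)[\xi,\xi]+\langle\nu^+,q''(x)[\xi,\xi]\rangle+\frac{\|B\xi\|^2+\|q'(x)\xi\|^2}{\sigma}\ge0\quad\forall\,\xi\in\mathbb R^n. \tag{2.7}$$

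For convex problems, the dual iterates are Fejér monotone [14]. The next lemma is a substitute in a weighted norm.

**Lemma 2.1** *Assume (A), use coordinates (2.5) centered at $\hat\lambda$, and set $E(\lambda)=\frac12\|\mu\|^2+\|\nu\|^2$. There is $\gamma>0$ such that for every $R>0$ there is $\delta>0$ with the following property. If $0<\sigma\le\delta$, $\|x\|\le\delta$, $\|\lambda\|\le R$, (2.6) holds, and either $\|\lambda^+\|\le R$ or $\|x\|^2\le R\|h(x)\|$, then*

$$E(\lambda^+)\le E(\lambda)-\gamma\|x\|^2/\sigma. \tag{2.8}$$

**Proof.** By (2.1) and the Finsler–Debreu lemma (see [1]), there is $\gamma>0$ such that

$$f''(0)[x,x]+\frac{\|Bx\|^2}{4\sigma}\ge2\gamma\|x\|^2$$

for all $x$ and all small $\sigma$. Multiplying (2.6) by $x$ and using $q'(x)x=2q(x)+O(\|x\|^3)$, we obtain

$$\begin{aligned}\sigma\big(E(\lambda^+)-E(\lambda)\big)&=\langle\mu^+,Bx\rangle+2\langle\nu^+,q(x)\rangle-\frac{\|Bx\|^2}{2\sigma}-\frac{\|q(x)\|^2}{\sigma}\\&\le-2\gamma\|x\|^2-\frac{\|h(x)\|^2}{4\sigma}+C(1+\|\nu^+\|)\|x\|^3.\end{aligned}$$

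Note that $\|\nu^+\|\le R+\|h(x)\|/\sigma$. Hence, under either alternative, the last term is at most

$$C\delta\big((1+R)\|x\|^2+R\|h(x)\|^2/\sigma\big).$$

For small $\delta$, this gives (2.8). ∎

**Corollary 2.1** *Under (A), let a trajectory converge to $(\bar x,\lambda^*)$. Then $\lambda^*\in\mathcal M(\bar x)$, $\sigma_k\to0$,*

$$\sum_k\frac{\|x^{k+1}-\bar x\|^2}{\sigma_k}<\infty,\qquad\|x^{k+1}-\bar x\|^2=O(\|h(x^{k+1})\|),$$

*and $H(\lambda^*)$ is positive semidefinite on $\ker h'(\bar x)$.*

**Proof.** The first two claims follow from (2.6) and (1.4). Hence (2.8) holds for all large $k$. It gives both displayed assertions, because $E(\lambda^k)-E(\lambda^{k+1})=O(\|h(x^{k+1})\|/\sigma_k)$. For $\xi\in\ker B$, the last term in (2.7) is $O(\|x^{k+1}\|^2/\sigma_k)$, which tends to zero. Passing to the limit proves the last claim. ∎

Convergent trajectories can be obtained from arbitrary dual starting points.

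**Proposition 2.1** *Under (A), there is a compact neighbourhood $X$ of $\bar x$ with the following property. Let $\lambda^0$ range over a bounded set, let $\bar\sigma$ be small enough for that set, and let each $x^{k+1}$ minimize $L_{\sigma_k}(\cdot,\lambda^k)$ over $X$. Then, for any $\beta$ and $\theta$, conditions (1.2) hold and $\|x^{k+1}-\bar x\|\le C\sqrt{\bar\sigma}$. The method either stops at $\bar x$ or converges to $(\bar x,\lambda^*)$ for some $\lambda^*\in\mathcal M(\bar x)$.*

**Proof.** Center at $\hat\lambda$. By (2.1), there are $X$, $\hat\sigma>0$ and $c>0$ such that $L_{\hat\sigma}(x,0)\ge c\|x\|^2$ on $X$. If $\sigma\le\hat\sigma/2$ and $x$ minimizes $L_\sigma(\cdot,\lambda)$ over $X$, then

$$0\ge L_\sigma(x,\lambda)\ge c\|x\|^2+\langle\lambda,h(x)\rangle+\frac{\|h(x)\|^2}{4\sigma}.$$

Hence $c\|x\|^2\le\min\{\sigma\|\lambda\|^2,\ \|\lambda\|\,\|h(x)\|\}$. For small $\bar\sigma$, induction using Lemma 2.1 shows that all $x^{k+1}$ are interior to $X$ and that (2.8) holds at every step.

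If the method stops, the last bound gives $x^{k+1}=0$. Otherwise, $\sum_k\|x^{k+1}\|^2/\sigma_k<\infty$. Thus $x^k\to0$, and $\{\nu^k\}$ converges because $\nu^{k+1}-\nu^k=O(\|x^{k+1}\|^2/\sigma_k)$. Finally, $\mu^k\to0$ by (2.6). ∎

# 3 Main results

## 3.1 Exponents below one half

Assume (A) and fix a trajectory converging to $(\bar x,\lambda^*)$. Until Theorem 3.1, the exponent $\theta\in(0,1]$ is arbitrary. Use coordinates (2.5) centered at $\lambda^*$, and write

$$H=f''(0),\qquad T(x)=\tfrac16f'''(0)[x,x,x],\qquad N=N(\lambda^*),\qquad\hat\lambda=(0,\hat\nu).$$

Since $\langle H\xi,\xi\rangle=0$ on $N$, condition (2.1) gives

$$\langle\hat\nu,Q(\xi)\rangle\ge c\|\xi\|^2\quad\forall\,\xi\in N. \tag{3.1}$$

In particular, the cone $Q(N)$ is closed. Set

$$d_k=\frac{\|x^{k+1}\|^2}{\sigma_k},\qquad S_k=\sum_{j\ge k}d_j.$$

Then $0<S_k\to0$ by Corollary 2.1, and $\nu^k=O(S_k)$. Decompose

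$$x^{k+1}=\sqrt{\sigma_k}\,\xi^k+w^k,\qquad\xi^k\in N,\quad w^k\in N^\perp.$$

By (2.6),

$$Hx^{k+1}+B^{\rm T}\mu^{k+1}=O(r_k),\qquad r_k=(\|x^{k+1}\|+S_k)\|x^{k+1}\|. \tag{3.2}$$

Here $r_k=o(\sqrt{\sigma_kd_k})$ and $r_k=o(\sqrt{\sigma_k}\,S_k)$. Moreover, (3.2) shows that $\mu^{k+1}=O(\sqrt{\sigma_kd_k})$.

The definition of $N$ gives $\|w^k\|=O(\|Bx^{k+1}\|+\operatorname{dist}(Hx^{k+1},\operatorname{im}B^{\rm T}))$. Since $Bx^{k+1}=\sigma_k(\mu^{k+1}-\mu^k)$, it follows that

$$\|w^k\|=O(\sigma_k\|\mu^k\|+\sigma_k\|\mu^{k+1}\|+r_k). \tag{3.3}$$

Therefore $\|w^k\|^2/\sigma_k=o(d_{k-1}+d_k)$. We also have

$$\nu^{k+1}-\nu^k=Q(\xi^k)+O\Big(\sqrt{d_k}\,\frac{\|w^k\|}{\sqrt{\sigma_k}}\Big)+o(d_k),\qquad d_k=\|\xi^k\|^2+\frac{\|w^k\|^2}{\sigma_k}. \tag{3.4}$$

Summing over the indices greater than $k$ and using (3.1), we obtain

$$\nu^{k+1}=-\sum_{j>k}Q(\xi^j)+o(S_k),\qquad S_{k+1}=\sum_{j>k}\|\xi^j\|^2+o(S_k)\le C\|\nu^{k+1}\|+o(S_k). \tag{3.5}$$

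The key step is to test the second-order condition at the current iterate on the directions of all future iterates.

**Lemma 3.1** *It holds that $S_k=O(d_k+\|x^{k+1}\|)$.*

**Proof.** For $\xi\in N$, condition (2.7) at $x^{k+1}$ yields

$$0\le2\langle\nu^{k+1},Q(\xi)\rangle+C(d_k+\|x^{k+1}\|)\|\xi\|^2.$$

Take $\xi=\xi^j$ and sum over $j>k$. By the first relation in (3.5),

$$\|\nu^{k+1}\|^2\le C(d_k+\|x^{k+1}\|)S_k+o(S_k^2).$$

By the second relation, a bound of the same form holds for $S_{k+1}^2$. Since $S_k^2\le S_{k+1}^2+2d_kS_k$, it also holds for $S_k^2$. Dividing by $S_k$ completes the proof. ∎

**Lemma 3.2** *If $\liminf S_k/\sigma_k=0$, then $\lambda^*$ is weakly flat. If the trajectory is also minimizing, then $\lambda^*$ is flat.*

**Proof.** Pass to a subsequence with $S_k=o(\sigma_k)$, and write $\sigma=\sigma_k$. Then $x^{k+1}=o(\sigma)$ and $\nu^{k+1}=o(\sigma)$, so that

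$$\frac{\partial^2L}{\partial x^2}(x^{k+1},\lambda^{k+1})=H+o(\sigma).$$

Let $\xi\in N$. Since $H\xi\in\operatorname{im}B^{\rm T}$, we have $\|BH\xi\|=\|H\xi\|$. Applying (2.7) to the direction $\xi-\sigma H\xi$ gives

$$0\le-2\sigma\|H\xi\|^2+\sigma\|H\xi\|^2+o(\sigma).$$

Hence $H\xi=0$.

For a minimizing trajectory, take $x=x^{k+1}+\sigma\xi$ in the identity

$$L_\sigma(x,\lambda^k)-L_\sigma(x^{k+1},\lambda^k)=L(x,\lambda^{k+1})-L(x^{k+1},\lambda^{k+1})+\frac{\|h(x)-h(x^{k+1})\|^2}{2\sigma}.$$

The left-hand side is nonnegative. Taylor expansion at the stationary point $x^{k+1}$ of $L(\cdot,\lambda^{k+1})$ shows that the right-hand side equals

$$\sigma^3\big(T(\xi)+\tfrac12\|Q(\xi)\|^2\big)+o(\sigma^3).$$

Thus $T(\xi)+\frac12\|Q(\xi)\|^2\ge0$ on $N$. Replacing $\xi$ by $t\xi$, with small $t$ of either sign, gives $T(\xi)=0$. ∎

**Proposition 3.1** *Suppose that $\lambda^*$ is not weakly flat, or that the trajectory is minimizing and $\lambda^*$ is not flat. Then*

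$$\sigma_k=O(S_k),\qquad S_k=O(d_k),\qquad\sigma_k^2=O(\|h(x^{k+1})\|).$$

**Proof.** The first estimate follows from Lemma 3.2. It implies $\|x^{k+1}\|=O(\sqrt{S_kd_k})$, so Lemma 3.1 gives the second. Consequently, $\sigma_k^2=O(\sigma_kd_k)=O(\|x^{k+1}\|^2)$, and Corollary 2.1 gives the third. ∎

We next consider the rate of convergence to a flat multiplier. Part (a) below recovers the rate known under SOSC [3].

**Proposition 3.2** *Let $\lambda^*$ be flat.*

(a) *If $\lambda^*$ is noncritical, then $\|x^{k+1}-\bar x\|+\|\lambda^{k+1}-\lambda^*\|=o(\|\lambda^k-\lambda^*\|)$.*

(b) *If the trajectory is minimizing and $Q(N)$ is convex, then $\|x^{k+1}-\bar x\|^2+\|\lambda^{k+1}-\lambda^*\|=o(\|\lambda^k-\lambda^*\|)$.*

**Proof.** Set $U_k=S_k+\|\mu^k\|$. Since $Hx^{k+1}=Hw^k$, relations (3.2) and (3.3) give

$$\|w^k\|+\|\mu^{k+1}\|=O(\sigma_k\|\mu^k\|+r_k)=o(\sqrt{\sigma_k}\,U_k).$$

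Combining this with (3.4) and (3.5), we obtain

$$\nu^k=-\sum_{j\ge k}Q(\xi^j)+o(U_k),\qquad S_k=\sum_{j\ge k}\|\xi^j\|^2+o(U_k).$$

By (3.1), $S_k\le C\|\nu^k\|+o(U_k)$, and hence $U_k=O(\|\lambda^k\|)$. If $N=\{0\}$, then $x^{k+1}=w^k$, and $\nu^{k+1}=o(S_k)$ by (3.5). This proves (a).

In case (b), $Q(N)$ is a closed convex cone. Hence there is $\tilde\xi^k\in N$ such that

$$Q(\tilde\xi^k)=\sum_{j\ge k}Q(\xi^j),\qquad\|\tilde\xi^k\|^2=O(S_k), \tag{3.6}$$

where the bound follows from (3.1). Set $\tilde x^k=\sqrt{\sigma_k}\,\tilde\xi^k+w^k$. Then

$$\lambda^k+\frac{h(\tilde x^k)}{\sigma_k}=\big(\mu^{k+1},\ \nu^k+Q(\tilde\xi^k)+o(U_k)\big)=o(U_k).$$

Completing the square in the inequality $L_{\sigma_k}(x^{k+1},\lambda^k)\le L_{\sigma_k}(\tilde x^k,\lambda^k)$ gives

$$\|\lambda^{k+1}\|^2\le\Big\|\lambda^k+\frac{h(\tilde x^k)}{\sigma_k}\Big\|^2+\frac2{\sigma_k}\big(f(\tilde x^k)-f(x^{k+1})\big). \tag{3.7}$$

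Both $\tilde x^k$ and $x^{k+1}$ belong to $w^k+N$ and have squared norm $O(\sigma_kU_k)$. By flatness, the value of $f$ at either point is

$$\tfrac12\langle Hw^k,w^k\rangle+O(\|w^k\|\sigma_kU_k)+O(\sigma_k^2U_k^2).$$

The two values therefore differ by $o(\sigma_kU_k^2)$, and (3.7) yields $\lambda^{k+1}=o(U_k)$. Finally, $\|x^{k+1}\|^2\le\sigma_kS_k=o(U_k)$. ∎

The cone $Q(N)$ is clearly convex when $\dim N\le1$. It is also convex when $l-p\le2$, by the theorem of Dines [2]: the joint range of two real quadratic forms is convex.

**Theorem 3.1** *Assume (A). Let $0<\theta<1/2$, let $\beta,\bar\sigma>0$ be arbitrary, and let a trajectory converge to $(\bar x,\lambda^*)$.*

(a) *The multiplier $\lambda^*$ is weakly flat. It is flat if the trajectory is minimizing.*

(b) *If $\lambda^*$ is noncritical, then it satisfies SOSC, and $\{(x^k,\lambda^k)\}$ converges Q-superlinearly.*

(c) *If the trajectory is minimizing and $Q(N(\lambda^*))$ is convex, then $\{\lambda^k\}$ converges Q-superlinearly and $\{x^k\}$ converges R-superlinearly.*

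**Proof.** If (a) fails, then (1.4) and Proposition 3.1 give

$$\sigma_{k+1}=\beta\|h(x^{k+1})\|^\theta\ge c\,\sigma_k^{2\theta}\ge\sigma_k$$

for all large $k$, because $2\theta<1$ and $\sigma_k\to0$. This contradicts $\sigma_k\to0$. Parts (b) and (c) follow from Corollary 2.1 and Proposition 3.2. ∎

Let $\mathcal P$ be the space of polynomials in $x-\bar x$ containing only terms of degrees two and three. Adding $P\in\mathcal P$ to $f$ does not change $\mathcal M(\bar x)$. We say that a statement holds *for almost every objective* if, for any given $f$, it holds with $f+P$ in place of $f$ for Lebesgue-almost all $P\in\mathcal P$. Theorem 3.1 and Lemma A.1 give the following result.

**Corollary 3.1** *Fix $h$ and $\bar x$. For almost every objective, if (A) holds and $0<\theta<1/2$, then every trajectory converging to a point $(\bar x,\lambda^*)$ has the following properties.*

(a) *If $l\le2p$, or if $l\le2p+1$ and the trajectory is minimizing, then $\lambda^*$ satisfies SOSC and $\{(x^k,\lambda^k)\}$ converges Q-superlinearly.*

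(b) *If $l\le3p+6$ and the trajectory is minimizing, then $\{\lambda^k\}$ converges Q-superlinearly and $\{x^k\}$ converges R-superlinearly.*

## 3.2 Exponents from one half on

We now assume that $f$ and $h$ are $C^4$ near $\bar x$ and that $\mathcal M(\bar x)\ne\emptyset$. We impose the following condition, which involves only the constraints.

**(B)** *The space $\ker h'(\bar x)$ has dimension two, the space $F=\operatorname{span}Q(\ker h'(\bar x))$ has dimension three, and the cone*

$$K=\{z\in F\mid\langle z,Q(\xi)\rangle\ge0\ \ \forall\,\xi\in\ker h'(\bar x)\}$$

*is acute: for some $\alpha>0$, it holds that $\langle z,z'\rangle\ge\alpha\|z\|\|z'\|$ for all $z,z'\in K$.*

For given $h'(\bar x)$, this is an open condition on $h''(\bar x)$. The map $z\mapsto\langle z,Q(\cdot)\rangle$ is an isomorphism of $F$ onto the space of quadratic forms on $\ker h'(\bar x)$, and it takes $K$ to the positive semidefinite cone. Since $\mathcal M(\bar x)+F=\mathcal M(\bar x)$, assumption (A) holds automatically.

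Use coordinates (2.5) centered at $\hat\lambda$. Write $x=(u,v)$, where $u=Bx$ and $v\in\ker B\cong\mathbb R^2$. From now on in this subsection, $Q$ is restricted to $\ker B$. We have $\|Q(v)\|\ge c\|v\|^2$ and $q(x)=Q(v)+O(\|u\|\|x\|+\|x\|^3)$. Hence, near zero,

$$\|x\|^2\le C\|h(x)\|,\qquad h(x)=(u,Q(v))+O(\|x\|\,\|h(x)\|). \tag{3.8}$$

For $\lambda=(\mu,\nu)$, define $z(\lambda)\in F$ by

$$\langle H((0,\nu))\xi,\xi\rangle=2\langle z(\lambda),Q(\xi)\rangle\quad\forall\,\xi\in\ker B,$$

and set $\zeta(\lambda)=(\mu,z(\lambda))$ and $e(\lambda)=\|\zeta(\lambda)\|$. The map $\zeta$ is affine, and its linear part is the orthogonal projector onto $\mathbb R^p\times F$. Its zeros are exactly the multipliers with $N(\lambda)=\ker B$.

We show that the following cone condition is preserved as long as $\sigma$ is small relative to $e(\lambda)$:

$$\langle z(\lambda),\omega\rangle\le-\kappa\,e(\lambda)<0\quad\text{for all }\omega\in K\text{ with }\|\omega\|=1. \tag{3.9}$$

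**Lemma 3.3** *For every $R>0$ and $\kappa\in(0,\alpha/2]$, there are $\delta,\varepsilon,C>0$ and $\tau\in(0,1)$ with the following property. Suppose that $\|x\|\le\delta$, $\|\lambda\|\le R$, $\|\lambda^+\|\le R$, that (2.6), (2.7) and (3.9) hold, and that $0<\sigma\le\varepsilon e(\lambda)$. Then $\lambda^+$ satisfies (3.9), and*

$$0<\|h(x)\|\le C\sigma e(\lambda),\qquad\frac\kappa2e(\lambda)\le e(\lambda^+)\le\tau e(\lambda).$$

**Proof.** Write $h=h(x)$. Denote by $z,\zeta,e$ the values at $\lambda$, and by $z^+,\zeta^+,e^+$ those at $\lambda^+$. The constants below are independent of small $\delta$ and $\varepsilon$, and $e$ is bounded in terms of $R$.

*Upper bound on the step.* By (3.8), the $u$- and $v$-components of (2.6) give

$$\mu^+=O(\|x\|),\qquad(Q'(v))^{\rm T}z^+=O(\|u\|+\|x\|^2)=O(\|h\|). \tag{3.10}$$

Set $g=(u,Q(v))$. Then (3.10) implies $\langle\zeta^+,g\rangle=O(\|x\|\|h\|)$. On the other hand, (3.8) gives $\|h\|/2\le\|g\|\le2\|h\|$ and

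$$\zeta^+=\zeta+\frac g\sigma+O\Big(\frac{\|x\|\|h\|}{\sigma}\Big).$$

Multiplying this relation by $g$, we find for small $\delta$ that

$$\|h\|/\sigma\le C(e+\|x\|)\le C(e+\|h\|^{1/2}).$$

Hence $\|h\|\le C(\sigma e+\sigma^2)$, and therefore

$$\|h\|\le C\sigma e,\qquad\|x\|\le C\sqrt\varepsilon\,e,\qquad z^+=z+\frac{Q(v)}\sigma+O(\sqrt\varepsilon\,e). \tag{3.11}$$

*Lower bound on the step.* By (3.9), $\operatorname{dist}(z,K)=\|z\|\ge\kappa e$. Since $K$ corresponds to the positive semidefinite cone, there is a unit vector $\xi\in\ker B$ with $\langle z,Q(\xi)\rangle\le-ce$. Apply (2.7) to $\xi$ and use $z^+-z=O(\|x\|^2/\sigma)$. This gives

$$ce\le C\|x\|+C\|x\|^2/\sigma.$$

For small $\varepsilon$, it follows from (3.11) that $\|x\|^2\ge c\sigma e$. Since $\|u\|^2\le C(\sigma e)^2\le C\varepsilon\sigma e$, we conclude that

$$\|v\|^2\ge c\sigma e,\qquad\|Q(v)\|/\sigma\ge ce. \tag{3.12}$$

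In particular, $h\ne0$ by (3.8).

*Direction of the new multiplier.* By (3.10)–(3.12),

$$(Q'(v/\|v\|))^{\rm T}z^+=O(\sqrt\varepsilon\,e).$$

In terms of symmetric $2\times2$ matrices, the linear map applied to $z^+$ here is $Z\mapsto Zv/\|v\|$. It is surjective, uniformly with respect to the unit vector $v/\|v\|$. Its kernel is spanned by a positive semidefinite matrix of rank one, which corresponds to a unit vector $\omega\in K$ with $\langle\omega,Q(v)\rangle=0$. Thus $z^+=\langle z^+,\omega\rangle\omega+O(\sqrt\varepsilon\,e)$.

Set $t=-\langle z,\omega\rangle\ge\kappa e$. By (3.10) and (3.11),

$$\zeta^+=(0,-t\omega)+O(\sqrt\varepsilon\,e),\qquad z=-t\omega-\frac{Q(v)}\sigma+O(\sqrt\varepsilon\,e).$$

The first relation gives $e^+=t+O(\sqrt\varepsilon\,e)$. The second, together with orthogonality and (3.12), gives $t^2\le(1-c+O(\sqrt\varepsilon))e^2$. For small $\varepsilon$, this proves both bounds on $e^+$.

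Finally, by acuteness, every unit vector $\omega'\in K$ satisfies

$$\langle z^+,\omega'\rangle\le-\alpha t+O(\sqrt\varepsilon\,e)\le-\frac\alpha2e^+\le-\kappa e^+.\qquad∎$$

Let $\mathcal C$ be the set of all $\lambda\in\mathbb R^l$ whose orthogonal projection $\pi(\lambda)$ onto $\mathcal M(\bar x)$ makes $H(\pi(\lambda))$ negative definite on $\ker h'(\bar x)$. Under (B), this set is a translate of a nonempty open convex cone.

**Theorem 3.2** *Let $f$ and $h$ be $C^4$ near $\bar x$, let $h(\bar x)=0$ and $\mathcal M(\bar x)\neq\emptyset$, and assume (B). For every compact set $\Lambda\subset\mathcal C$, there are $\delta,\beta_0>0$ and $0<\tau_0\le\tau<1$ with the following property.*

*Let either $1/2<\theta\le1$ and $\beta>0$, or $\theta=1/2$ and $0<\beta\le\beta_0$. If $\bar\sigma$ is small enough, then every sequence generated by (1.2)–(1.4) with $\lambda^0\in\Lambda$ and $\|x^k-\bar x\|\le\delta$ for all $k\ge1$ is infinite. It converges to $(\bar x,\lambda^*)$, where $\lambda^*$ is critical, and*

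$$c\,\tau_0^k\le\|\lambda^k-\lambda^*\|\le C\tau^k\quad\forall\,k.$$

*If $\theta<1$, then $\{x^k\}$ does not converge R-superlinearly either. Such sequences exist for every $\lambda^0\in\Lambda$.*

**Proof.** By (3.8), Lemma 2.1 applies inductively when $\delta$ and $\bar\sigma$ are small. Hence $\|\lambda^k\|\le R$ for some $R$ depending only on the problem and on $\Lambda$. As in Proposition 2.1, the sequence either stops at $\bar x$ or converges to some $(\bar x,\lambda^*)$. That proposition also gives existence.

On $\Lambda$ we have $-z(\lambda)\in K\setminus\{0\}$. By acuteness and compactness, (3.9) holds on $\Lambda$ with some $\kappa\in(0,\alpha/2]$. Take $\varepsilon$ and $\tau$ from Lemma 3.3, reduce $\delta$ accordingly, and write $e_k=e(\lambda^k)$.

We claim that $\lambda^k$ satisfies (3.9) and $\sigma_k\le\varepsilon e_k$ for all $k$. For $k=0$, this holds when $\bar\sigma$ is small. If it holds for some $k$, then by Lemma 3.3 the method does not stop, $\lambda^{k+1}$ satisfies (3.9), and

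$$\sigma_{k+1}\le\beta(C\sigma_ke_k)^\theta\le\beta(C_1e_{k+1})^{2\theta},$$

with $C_1$ independent of $\beta$, $\theta$ and $\bar\sigma$.

For $\theta=1/2$, the induction closes with $\beta_0=\varepsilon/C_1$. For $\theta>1/2$, there is $\bar e>0$ such that the right-hand side is at most $\varepsilon e_{k+1}$ whenever $e_{k+1}\le\bar e$. When $e_{k+1}>\bar e$, it suffices to have $\bar\sigma\le\varepsilon\bar e$. This proves the claim.

Consequently,

$$(\kappa/2)^ke_0\le e_k\le\tau^ke_0,\qquad\|\lambda^{k+1}-\lambda^k\|\le Ce_k.$$

Thus $\zeta(\lambda^*)=0$, so $\lambda^*$ is critical. Moreover, $e_k\le\|\lambda^k-\lambda^*\|\le Ce_k$, which gives the stated bounds with $\tau_0=\kappa/2$.

Finally,

$$\|h(x^{k+1})\|\ge\sigma_k(e_k-e_{k+1})\ge c\,\sigma_k\tau_0^k.$$

By (1.4), the numbers $s_k=\ln(1/\sigma_k)$ satisfy $s_{k+1}\le\theta s_k+Ck$ for large $k$. If $\theta<1$, this gives $s_k\le Ck$. Hence $\|h(x^k)\|$, and with it $\|x^k-\bar x\|$, is bounded below by a geometric progression. ∎

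The set $\mathcal C$ contains noncritical multipliers, but there is no conflict with [8]. The sequences constructed there near such a multiplier have a dual limit with negative curvature on $\ker h'(\bar x)$. By Corollary 2.1, they cannot satisfy the second condition in (1.2) throughout.

**Example 3.1** Let $n=p+2$, $l=p+3$, $x=(u,s,t)\in\mathbb R^p\times\mathbb R\times\mathbb R$, $\bar x=0$, and

$$h(x)=\big(u,\ s^2-t^2,\ 2st,\ a(s^2+t^2)\big),\qquad0<a<1.$$

Then $K=\{z\in\mathbb R^3\mid az_3\ge\|(z_1,z_2)\|\}$. For $z,z'\in K$, we have $\langle z,z'\rangle\ge(1-a^2)z_3z_3'$, so (B) holds. If $p\ge3$, then also $l\le2p$.

For such $p$, take almost any $C^4$ objective admitting a multiplier at zero. Start from any $\lambda^0\in\mathcal C$ with small $\bar\sigma$, and solve the subproblems as in Proposition 2.1. For $\theta<1/2$, the method stops at the solution or converges Q-superlinearly to a multiplier satisfying SOSC. For $\theta>1/2$, its dual iterates converge to a critical multiplier, and only linearly.

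# 4 Low corank and limiting examples

For minimizing trajectories with $\theta>1/2$, the loss of superlinear convergence requires corank at least three.

**Theorem 4.1** *Assume (A), let $\theta\in(0,1]\setminus\{1/2\}$, and let a minimizing trajectory converge to $(\bar x,\lambda^*)$. If $Q(N(\lambda^*))$ is convex, in particular if $l-p\le2$, then $\{(x^k,\lambda^k)\}$ converges R-superlinearly.*

**Proof.** We use the notation of Section 3.1. By Theorem 3.1 and Proposition 3.2, it remains to consider $\theta>1/2$ with $\lambda^*$ not flat.

Proposition 3.1 gives $\sigma_k=O(S_k)$. Hence $x^{k+1}$ and $\lambda^{k+1}$ are $O(S_k)$, and

$$h(x^{k+1})=\sigma_k(\lambda^{k+1}-\lambda^k)=O(S_{k-1}^2).$$

By (1.4), $\sigma_{k+1}=o(S_{k-1})$. Set $W_k=S_{k-3}$. Then $\sigma_{k-1}$ and $\sigma_k$ are $o(W_k)$, and therefore so are $x^k$, $x^{k+1}$, $\mu^k$ and $\mu^{k+1}$.

Choose $\tilde\xi^k$ as in (3.6), and now set $\tilde x^k=\sqrt{\sigma_k}\,\tilde\xi^k$. By (3.5) with $k-1$ in place of $k$, we have $\lambda^k+h(\tilde x^k)/\sigma_k=o(W_k)$. Since $\tilde x^k\in N$,

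$$f(\tilde x^k)=O((\sigma_kW_k)^{3/2})=o(\sigma_kW_k^2).$$

Since $H$ is positive semidefinite on $\ker B$,

$$-f(x^{k+1})\le C\|Bx^{k+1}\|\,\|x^{k+1}\|+C\|x^{k+1}\|^3=o(\sigma_kW_k^2).$$

Now (3.7) gives $\lambda^{k+1}=o(W_k)$, and (3.5) gives $S_{k+1}=o(S_{k-3})$. Hence $S_k^{1/k}\to0$. ∎

The next example shows that convexity of $Q(N)$ cannot be omitted from Theorems 3.1(c) and 4.1. It also shows that "almost every" cannot be replaced by "every" in Corollary 3.1(b).

**Example 4.1** In Example 3.1, take $p=0$ and $f=0$. Minimizing $L_\sigma(\cdot,\lambda)$ over $\mathbb R^2$ amounts to projecting $-\lambda$ onto the nonconvex cone $h(\mathbb R^2)$, whose generators are $(\cos\varphi,\sin\varphi,a)$. The dual iterates therefore do not depend on the penalty parameters. Starting from $\lambda^0=-(a,0,1)$, the nearest generators alternate between $(1,0,a)$ and $(-1,0,a)$, and

$$\lambda^k=-\Big(\frac{1-a^2}{1+a^2}\Big)^k\big((-1)^ka,\ 0,\ 1\big).$$

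The limit is the flat critical multiplier $0$. No penalty rule makes this convergence superlinear, and the ratio approaches one as $a\to0$.

Each step in Example 4.1 is a projection onto a half-space containing $K$. The resulting zigzag towards the vertex of an acute cone is familiar from the relaxation method for linear inequalities [12]. Lemma 3.3 shows that it survives arbitrary objectives and higher-order terms, provided $\sigma_k$ remains small relative to the dual error.

The last example shows that the minimizing property cannot be dropped from the flatness assertion or from part (c) of Theorem 3.1.

**Example 4.2** Let $n=l=1$, $f(x)=x^3/3$, $h(x)=x^2/2$ and $\bar x=0$. Every positive multiplier satisfies SOSC. The multiplier $0$ is critical and weakly flat, but not flat. Given $\lambda^0=-t_0<0$, define $t_{k+1}>0$ by

$$t_{k+1}+\frac{t_{k+1}^2}{2\sigma_k}=t_k,\qquad x^{k+1}=-\lambda^{k+1}=t_{k+1}.$$

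Then $x^{k+1}$ is a stationary point of $L_{\sigma_k}(\cdot,\lambda^k)$, with second derivative $t_{k+1}+t_{k+1}^2/\sigma_k>0$. This is a trajectory converging to $(0,0)$. For $\theta<1/2$, we have $1-t_{k+1}/t_k=O(t_k^{1-2\theta})\to0$, so the rate is sublinear.

# 5 Concluding remarks and open questions

Near a multiplier satisfying SOSC, a faster increase of the penalty improves the local rate estimate. Our results show that it can also change the limit. For constraints satisfying (B) with $l\le2p$, and for almost every objective, exponents below $1/2$ exclude critical limits, while exponents above $1/2$ produce them from an open set of starting points.

Before Theorem 3.1, rule (1.4) is used in Section 3.1 only to ensure that $\sigma_k\to0$. Moreover, the first two estimates of Proposition 3.1 force $\{\sigma_k\}$ to converge R-linearly. Hence Theorem 3.1 and Corollary 3.1 also hold for any sequence $\sigma_k\to0$ with $\limsup\sigma_k^{1/k}=1$, such as $\sigma_k=\bar\sigma/(k+1)$.

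We have not settled whether Theorem 4.1 holds for $\theta=1/2$. It is also open whether the restriction $l\le3p+6$ in Corollary 3.1 can be removed by discarding a null set of starting points. Finally, the analysis covers only exact subproblem solutions and equality constraints, and it remains to find which error tolerances preserve the threshold.

# Appendix

**Lemma A.1** *Let $f$ and $h$ be $C^4$ near $\bar x$, with $h(\bar x)=0$. For almost every $P\in\mathcal P$, the problem with objective $f+P$ has*

(a) *no weakly flat critical multiplier, if $l\le2p$;*

(b) *no flat critical multiplier, if $l\le2p+1$;*

(c) *no flat multiplier with $\dim N(\lambda)\ge2$, if $l\le3p+6$.*

**Proof.** We may assume that $\mathcal M(\bar x)\neq\emptyset$. Set $j=1$ in cases (a) and (b), and $j=2$ in case (c). If $n-p<j$, there is nothing to prove.

Consider the pairs $(\lambda,V)$ in which $\lambda\in\mathcal M(\bar x)$ and $V$ is a $j$-dimensional subspace of $\ker h'(\bar x)$. They form a smooth manifold of dimension $l-p+j(n-p-j)$.

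If $P$ is exceptional, then for some such pair the Hessian of the perturbed Lagrangian annihilates $V$. For a fixed pair, this imposes $jn-j(j-1)/2$ independent affine conditions on the quadratic part of $P$. In cases (b) and (c), the cubic Taylor term must also vanish on $V$. This imposes, respectively, one and four independent affine conditions on the cubic part of $P$.

The triples $(\lambda,V,P)$ satisfying these conditions form a smooth affine bundle over the manifold of pairs. In the three cases, its dimension minus $\dim\mathcal P$ equals

$$l-2p-1,\qquad l-2p-2,\qquad l-3p-7.$$

Each number is negative under the corresponding hypothesis. The projection of the bundle to $\mathcal P$, which contains all exceptional $P$, therefore has measure zero. ∎
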